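# ON MONOTONICITY AND COLLAPSE OF EXACT TABULAR GRPO WITH A PER-TOKEN KL PENALTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent analysis of Group Relative Policy Optimization (GRPO) links surrogate ascent to return improvement, up to a bias from clipping and KL regularization. We ask how small the KL bias can be made over many outer iterations. We study tabular two-token policies with mean-centred advantages and exact maximization of the population surrogate. The clipping range is fixed, and the penalty $\lambda\,\mathrm{KL}(\pi\|\pi_{\rm ref})$ is charged per token on the old policy's prefixes. Tasks may contain random transitions, and rewards are Bernoulli with means in $[0.45,0.55]$.

For $\lambda=0$ the return never decreases. For every sufficiently small $\lambda>0$, we show that it can follow any prescribed Lipschitz curve inside the reward band exactly, after an arbitrarily short initial fraction of the run, on a task of horizon $O(\log(1/\lambda))$. It can also start nearly optimal and then be nearly minimal for $\Omega(1/\lambda)$ consecutive iterations. The horizon is optimal up to a constant factor: for small $\lambda$ and large horizon $H$, the worst loss of return has order $\min\{1,\lambda e^{\Theta(H)}\}$. The loss is $O(\lambda H^2)$ without clipping, and $O(\lambda H)$ if each token is also charged for later KL terms.

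## 1 INTRODUCTION

Language models are often trained by reinforcement learning with two safeguards. Clipping keeps each policy near its predecessor (Schulman et al., 2017), and a KL penalty keeps it near a frozen reference (Ouyang et al., 2022). GRPO (Shao et al., 2024) uses both. It replaces the critic by a group baseline, and it moves the KL penalty from the reward into the per-token loss.

The paper *On Computation and Generalization of Group Relative Policy Optimization* (Anonymous), which we call the source paper, studies this method over many outer iterations. It bounds the estimation and optimization errors of the surrogate. Its Theorem 3, a one-step "return bridge", then turns surrogate gains into return gains.

One would like a bridge whose KL bias does not grow with the number of iterations. There is a natural candidate. With $H$ binary tokens and a uniform reference, the whole penalty is at most $\lambda H\ln2$, so a run without statistical or optimization error might be expected to lose $O(\lambda H)$ at most. We show that no bound of the form $\lambda\cdot\mathrm{poly}(H)$ holds. The two safeguards together can make the return follow an essentially arbitrary curve.

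**Notation.** The group size is $G\ge2$, the clipping range is $\varepsilon\in(0,\frac12]$, and the KL weight is $\lambda$. We put
$$\tau=\frac{\lambda G}{G-1}\in[\lambda,2\lambda],\qquad a=\ln(1+\varepsilon),\qquad \sigma(x)=\frac1{1+e^{-x}},\qquad x_\pm=\max(\pm x,0).$$
The policy after $k$ outer iterations is $\pi_k$, and its expected return is $J(\pi_k)$. Intervals of iterations consist of integers.

**Our contributions.** All results concern the exact tabular algorithm and the tasks defined in Section 3.

- **Prescribed learning curves.** After an initial segment, $J(\pi_k)$ can equal any sequence in the interior of the reward band with steps at most $\lambda\ln(1/\lambda)$, over $\Theta(1/\lambda)$ iterations. Horizon $O(\ln(1/\lambda))$ suffices (Theorem 1).
- **Collapse.** At the same horizon, GRPO can turn a nearly optimal reference into a nearly worst policy (Theorem 2).
- **A matching multi-iteration bridge.** No run loses more than $\lambda2^{H+1}$. The optimal KL bias is therefore exponential in the horizon (Theorem 3 and Corollary 1).
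- **The cause.** The exponential loss disappears if we remove the penalty, remove clipping, or charge each token for later KL terms (Proposition 1).

**Road-map.** Section 2 discusses earlier work and Section 3 defines the model. Section 4 gives the examples and Section 5 the upper bounds. The Appendix contains all proofs.

## 2 RELATED WORKS

### 2.1 Policy Improvement Guarantees

Return bridges originate with Kakade & Langford (2002) and Schulman et al. (2015). Huang et al. (2024) prove statewise improvement and global convergence for a tabular form of unregularized PPO-Clip. When the regularizer is part of the reward, exact policy improvement increases the regularized value (Haarnoja et al., 2018; Geist et al., 2019). Proposition 1 adapts these standard arguments for comparison.

### 2.2 Token-Level KL Regularization

Tang & Munos (2025) point out that a token-level KL loss gives only part of the gradient of the sequence-level KL, because it ignores the effect of a token on later prefixes. Zhang & Ba (2026) and Yao et al. (2026) also study this omission. It leads to Boltzmann averages of action values, which are known to lack the non-expansion property of the maximum (Asadi & Littman, 2017).

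These are the closest precedents for our mechanism. A Boltzmann average of two values is within $O(\lambda)$ of their maximum. We show how clipping amplifies this small defect exponentially. We know of no earlier result that does so.

### 2.3 Failure Modes of Policy Optimization

Li et al. (2021) show that exact softmax policy gradient can take exponential time. Our timers borrow their idea of a chain in which a delay at one state causes a longer delay at the next. Huang et al. (2026) exhibit coverage collapse for tabular REINFORCE with exact gradients, where weak KL regularization fails to prevent the problem. In our examples the regularizer causes the failure. The form of Theorem 1 is inspired by the prescribed convergence curves for GMRES of Greenbaum et al. (1996).

## 3 PRELIMINARIES

### 3.1 Tasks and Policy Performance

**Definition 1 (Task).** A task is a finite rooted tree with three kinds of nodes.

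- At a *decision node*, the policy chooses token $0$ or $1$, which selects a child.
- At a *chance node*, the environment selects a child with fixed positive probabilities.
- At a *leaf*, the episode ends with a Bernoulli reward whose mean lies in $[0.45,0.55]$.

The *horizon* $H$ is the largest number of decision nodes on a path.

A tabular policy assigns to each decision node its own probability of token $1$. The reference $\pi_{\rm ref}$ is uniform, and $\pi_0=\pi_{\rm ref}$. The optimal return is $J^\star$. Episodes are independent, so mixing plays no role.

### 3.2 The GRPO Objective and Training Loop

Draw $G$ episodes from $\pi_k$, with rewards $R_1,\dots,R_G$, and let $A=R_1-\frac1G\sum_jR_j$. Let $(s_h,b_h)$ be the decision nodes and tokens of the first episode, and put $r_h=\pi(b_h|s_h)/\pi_k(b_h|s_h)$. *Exact GRPO* takes $\pi_{k+1}$ to maximize
$$\widetilde J(\pi;\pi_k)=\mathbb E\sum_h\Big[\min\big(r_hA,\ \mathrm{clip}(r_h,1-\varepsilon,1+\varepsilon)A\big)-\lambda\,\mathrm{KL}\big(\pi(\cdot|s_h)\,\|\,\pi_{\rm ref}(\cdot|s_h)\big)\Big].\tag{1}$$

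This is the population form of equation (2) of the source paper. That equation does not specify how the KL term weights the states. We use the sampled prefixes, as Shao et al. (2024) do, and evaluate each divergence exactly.

### 3.3 The Node Rule

**Lemma 1 (Node rule).** Let $\lambda>0$. The maximizer of (1) is unique. At a decision node, let $p_k$ be the probability of token $1$, and let $Q^b_k$ be the expected reward after token $b$ under $\pi_k$. Define the *gap* $d_k=(Q^1_k-Q^0_k)/\tau$. Then
$$p_{k+1}\text{ is the point nearest to }\sigma(d_k)\text{ in }\{q:|q-p_k|\le\varepsilon\min(p_k,1-p_k)\}.\tag{2}$$
Write $x_k=\ln\frac{p_k}{1-p_k}$. Then $x_{k+1}$ lies between $x_k$ and $d_k$, and
$$|x_{k+1}-x_k|\le3a,\qquad \min(x_k+a,\,d_k)\le x_{k+1}\le\max(x_k-a,\,d_k).\tag{3}$$

The proof is in Appendix A. Each logit moves toward its gap at bounded speed, and its motion depends only on its own subtree. All ratios stay in $[1-\varepsilon,1+\varepsilon]$, so the source paper's bound on the clipping bias is zero along these runs.

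## 4 COLLAPSE OF GRPO

### 4.1 Prescribed Learning Curves

**Theorem 1 (Prescribed learning curves).** Fix $\varepsilon\in(0,\frac12]$, $\theta\in(0,1)$ and $\delta\in(0,0.05)$. There are $c,C,\lambda_0>0$ such that the following holds for all $0<\lambda\le\lambda_0$ and $G\ge2$. Put $K=\lfloor c/\lambda\rfloor$, and let $(u_k)_{\theta K\le k\le K}$ satisfy
$$0.45+\delta\le u_k\le0.55-\delta,\qquad |u_{k+1}-u_k|\le\lambda\ln(1/\lambda).$$
Then there is a task of horizon at most $C\ln(1/\lambda)$ on which exact GRPO satisfies
$$J(\pi_k)=u_k\qquad\text{for all }\theta K\le k\le K.$$

For any Lipschitz $f:[0,1]\to(0.45,0.55)$, the choice $u_k=f(k/K)$ is allowed once $\delta$ and $\lambda$ are small. The task has polynomially many nodes in $1/\lambda$, and each episode meets at most one chance node.

### 4.2 Collapse from a Nearly Optimal Reference

**Theorem 2 (Collapse).** Fix $\varepsilon\in(0,\frac12]$ and $\delta\in(0,0.01]$. There are $c,C,\lambda_0>0$ such that, for all $0<\lambda\le\lambda_0$ and $G\ge2$, exact GRPO on some task of horizon at most $C\ln(1/\lambda)$ satisfies
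$$J(\pi_0)\ge0.55-\delta,\qquad J(\pi_k)\le0.45+\delta\ \text{ for at least }c/\lambda\text{ consecutive }k.$$

Every policy has return in $[0.45,0.55]$, so almost the whole range is lost. Meanwhile the KL term in (1) is $O(\lambda\ln(1/\lambda))$ for every policy. The run has no estimation or optimization error, so sharper bounds on those errors cannot exclude it.

### 4.3 The Construction

We measure values in units of $\tau$ and temporarily allow arbitrary real leaf values. We call such an object a *tree*. A chance node averages the values of its children. A decision node whose children have values $V^0_k,V^1_k$ has
$$d_k=V^1_k-V^0_k,\qquad V_k=V^0_k+p_kd_k,\tag{4}$$
where $p_0=\frac12$ and $p_k$ follows (2).

In Lemmas 2–5, $K$ is sufficiently large, $k_0=\lfloor\theta K/50\rfloor$, and implied constants depend only on $\varepsilon$ and $\theta$.

#### 4.3.1 Timers

A probability that rises as fast as (2) permits, and equals $\frac12$ at time $0$, traces the profile
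$$S(k)=\tfrac12(1+\varepsilon)^k\quad(k\le0),\qquad S(k)=1-\tfrac12(1-\varepsilon)^k\quad(k\ge0).$$
Write $S_t(k)=S(k-t)$.

**Lemma 2 (Timers).** For every $W\in[K,K^2]$ and $t\in\mathbb Z$, there is a tree without chance nodes, of horizon $O(\ln K)$ and with leaves in $[-O(K),W]$, such that $|V_k-WS_t(k)|\le K^{-3}$ on $[k_0,K]$.

#### 4.3.2 The Cost of a Sequence

Let $\mathcal B$ be the space of sequences $M:\mathbb Z\to\mathbb R$ of finite variation $\|M\|=\sum_t|\nabla M_t|$, where $\nabla M_t=M_t-M_{t-1}$. Checking $k\le-1$ and $k\ge0$ separately gives
$$S(k)-\varepsilon^{-2}\big(S(k+2)-2S(k+1)+S(k)\big)=\mathbb 1\{k\ge0\}.\tag{5}$$
Define the *weights* of $M$ by
$$w_t(M)=\nabla M_t-\varepsilon^{-2}(\nabla M_{t+2}-2\nabla M_{t+1}+\nabla M_t).$$
By (5), the sequence $S_t$ has weight $1$ at $t$ and $0$ elsewhere. Summing translates of (5) against $\nabla M$ gives
$$M=M_{-\infty}+\sum_tw_t(M)S_t.\tag{6}$$

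Put $\mathrm{cost}(M)=\sum_tw_t(M)_-$. The cost is subadditive and positively homogeneous, and it ignores additive constants. Also $\mathrm{cost}(M)\le\kappa\|M\|$, where $\kappa=1+4\varepsilon^{-2}$.

A chance node over timers supplies the positive weights. Let $Z=K^{-1}\sum_{t=0}^{2K}S_t$.

**Lemma 3 (Rising sequences).** Let $P\in\mathcal B$ satisfy $\mathrm{cost}(P-Z)\le K^{-3}$ and $P_{+\infty}-P_{-\infty}\le K^2/2$. Some tree of horizon $O(\ln K)$, with leaves in $[P_{-\infty}-O(K),P_{+\infty}+O(K)]$, has $V_k=P_k$ on $[k_0,K]$.

The KL penalty supplies the negative weights. When a clearly inferior token improves slightly, it receives more probability, and the value of its node falls. One level of the tree can pay for a constant amount of cost in this way.

**Lemma 4 (Sequences of small cost).** Let $M\in\mathcal B$ satisfy $\mathrm{cost}(M)=O(\ln K)$ and $M_{+\infty}-M_{-\infty}\le K^2/4$. Some tree of horizon $O(\ln K)$, with leaves in $[M_{-\infty}-O(K),M_{+\infty}+O(K)]$, has $V_k=M_k$ on $[5k_0,K]$.

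#### 4.3.3 Amplification by Clipping

Suppose two subtrees follow a falling curve on overlapping time windows. Their parent follows the first and switches to the second during the overlap. The first subtree may then recover, but clipping prevents the parent from returning at once. The parent therefore follows the curve for a constant factor longer than either child. Repeating this step produces exponentially long descents.

A *circuit* is a finite binary tree of decision nodes whose leaves carry sequences from $\mathcal B$. Its output is computed by (2) and (4).

**Lemma 5 (Amplification).** Let $F$ be a sequence on $[\theta K,K]$ with steps at most $2\ln K$ in absolute value. After adding a suitable constant to $F$, we have $0\le\min F=O(K)$, and some circuit of depth $O(\ln K)$ outputs $F$ on $[\theta K,K]$. Each of its leaf sequences $M$ vanishes for $k<\theta K/2$ and satisfies
$$\mathrm{cost}(M)=O(\ln K),\qquad M_{+\infty}\le\max F.$$

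Theorem 1 follows by replacing each leaf of this circuit with a tree from Lemma 4. Appendices B–G prove these lemmas and both theorems.

## 5 STABILITY OF GRPO

### 5.1 A Multi-Iteration Return Bridge

**Theorem 3 (Upper bounds).** Let $\lambda>0$. On every task of horizon $H$, exact GRPO satisfies:

1. $J(\pi_{k+1})\ge J(\pi_k)-\varepsilon\tau H/e$ for all $k$.
2. $J(\pi_k)\ge J(\pi_j)-(2^H-1)\tau\ln2$ for all $j\le k$.
3. From iteration $H\lceil0.2/(a\tau)\rceil$ on, the policy is constant and has return at least $J^\star-\tau H/e$.

Part 1 shows that the slope in Theorem 1 is optimal, up to a constant, at that horizon. Part 2 shows that a constant loss requires $H\ge\log_2(1/\lambda)-O(1)$. Part 3 shows that collapse is temporary, and that its duration in Theorem 2 is optimal at that horizon up to a logarithmic factor.

Let $D(H,\lambda)$ be the supremum of $J(\pi_j)-J(\pi_k)$ over all $j\le k$ and all tasks of horizon at most $H$.

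**Corollary 1 (Optimal KL bias).** For each $\varepsilon\in(0,\frac12]$ there are $c,H_0,\lambda_0>0$ such that, for all $H\ge H_0$, $0<\lambda\le\lambda_0$ and $G\ge2$,
$$0.08\min\{1,\lambda e^{cH}\}\ \le\ D(H,\lambda)\ \le\ \min\{0.1,\lambda2^{H+1}\}.$$
The lower bound already holds with $j=0$.

This does not contradict a one-step bridge. It shows that one-step losses can accumulate, so any KL bias that is uniform over iterations must be exponential in $H$ until it becomes trivial.

### 5.2 Removing the Instability

**Proposition 1 (Three modifications).** Consider a task of horizon $H$ and iterations $j\le k$.

1. If $\lambda=0$, then $J(\pi_k)\ge J(\pi_j)$ for every choice of maximizers.
2. If $\lambda>0$ and clipping is removed from (1), then $J(\pi_k)\ge J(\pi_j)-\tau H^2\ln2$.
3. If $\lambda>0$ and we add to (1) the term
$$-\lambda\,\mathbb E\sum_hr_h\sum_{h'>h}\mathrm{KL}\big(\pi_k(\cdot|s_{h'})\,\|\,\pi_{\rm ref}(\cdot|s_{h'})\big),$$
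then $J(\pi_k)\ge J(\pi_j)-\tau H\ln2$.

The proofs for this section are in Appendix H.

## 6 CONCLUSION

For exact tabular GRPO with objective (1), an arbitrarily small KL weight replaces monotone improvement by essentially arbitrary learning curves. The horizon needed for a constant loss is $\Theta(\log(1/\lambda))$.

These are worst-case results with large constants, and we report no experiments. The examples use a random transition and exact updates at very rarely visited states. We do not treat finite samples, standard-deviation normalization, or deterministic environments. We also do not treat the sampled KL estimator of Shao et al. (2024), whose on-policy gradient is that of the opposite divergence (Tang & Munos, 2025). The exact exponential rate in Corollary 1 remains open.

## REFERENCES

Anonymous. On computation and generalization of group relative policy optimization. ICLR submission.

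K. Asadi and M. Littman. An alternative softmax operator for reinforcement learning. *ICML*, 2017.

M. Geist, B. Scherrer, and O. Pietquin. A theory of regularized Markov decision processes. *ICML*, 2019.

A. Greenbaum, V. Pták, and Z. Strakoš. Any nonincreasing convergence curve is possible for GMRES. *SIAM J. Matrix Anal. Appl.*, 17(3), 1996.

T. Haarnoja, A. Zhou, P. Abbeel, and S. Levine. Soft actor-critic. *ICML*, 2018.

A. Huang, N. Jiang, S. Kakade, S. Malladi, A. Krishnamurthy, and D. Foster. A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467, 2026.

N.-C. Huang, P.-C. Hsieh, K.-H. Ho, and I-C. Wu. PPO-Clip attains global optimality: Towards deeper understandings of clipping. *AAAI*, 2024.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

G. Li, Y. Wei, Y. Chi, and Y. Chen. Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270, 2021.

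L. Ouyang et al. Training language models to follow instructions with human feedback. *NeurIPS*, 2022.

J. Schulman, S. Levine, P. Abbeel, M. Jordan, and P. Moritz. Trust region policy optimization. *ICML*, 2015.

J. Schulman, F. Wolski, P. Dhariwal, A. Radford, and O. Klimov. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.

Z. Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.

Y. Tang and R. Munos. On a few pitfalls in KL divergence gradient estimation for RL. arXiv:2506.09477, 2025.

J. Yao, R. Wang, H. Bai, and T. Zhang. Future-KL regularized GRPO: Process-level credit assignment from $f$-divergence regularization. arXiv:2601.10201, 2026.

L. Zhang and J. Ba. EMA policy gradient: Taming reinforcement learning for LLMs with EMA anchor and top-k KL. arXiv:2602.04417, 2026.

# APPENDIX

## A PROOF OF LEMMA 1

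**Step 1: the objective at one node.** We argue by induction on $k$, assuming $|\tau x_k|\le0.1$ at every node. In particular, every node is visited with positive probability. The objective (1) is a sum of one term per decision node.

Fix a node, and write $p=p_k$, $Q^b=Q^b_k$ and $J=J(\pi_k)$. Given that the first episode takes token $b$ there, the expectations of $A_+$ and $A_-$ are $1-1/G$ times
$$\alpha_b=Q^b(1-J)\qquad\text{and}\qquad\beta_b=(1-Q^b)J.$$
Both numbers are at least $0.45^2>0.2$, and $\alpha_b-\beta_b=Q^b-J$.

Let $q$ be the new probability of token $1$, and let $r_b$ be the ratio for token $b$. Up to a positive factor and an additive constant, the node's term is
$$q(Q^1-Q^0)-\tau\,\mathrm{KL}(q\|\tfrac12)-\sum_b\pi_k(b)\big[\alpha_b(r_b-1-\varepsilon)_++\beta_b(1-\varepsilon-r_b)_+\big].\tag{7}$$

**Step 2: the maximizer.** The function (7) is strictly concave. The last sum vanishes on the interval in (2), and outside it has slope of modulus greater than $0.2$. The first two terms have derivative $Q^1-Q^0-\tau\ln\frac q{1-q}$. This is at most $0.2$ for $q\ge p$ and at least $-0.2$ for $q\le p$.

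The maximizer therefore lies in the interval, which proves (2). It follows that $x_{k+1}$ lies between $x_k$ and $d_k$. Since $|\tau d_k|\le0.1$, the induction continues.

**Step 3: the speed.** By symmetry assume $p\le\frac12$. The logit distances from $p$ to the two endpoints are
$$a+\ln\frac{1-p}{1-p-\varepsilon p}\qquad\text{and}\qquad-\ln(1-\varepsilon)+\ln\frac{1-p+\varepsilon p}{1-p}.$$
For $\varepsilon\le\frac12$ we have $a\le-\ln(1-\varepsilon)\le2a$. Both distances therefore lie in $[a,3a]$, which gives (3). □

## B PROOF OF LEMMA 2

If $t<k_0/2$, use a single leaf of value $W$. If $t>2K$, use a leaf of value $0$. Assume from now on that $k_0/2\le t\le2K$.

Let $m=\lceil C_1\ln K\rceil$, with $C_1$ chosen in Step 4, and let $g\in[\sqrt K,K/\ln K]$. Put $q_i=-(m-i)g$ for $0\le i\le m$. Node $0$ is a leaf of value $W$. At node $i\ge1$, token $0$ leads to a leaf of value $q_i$ and token $1$ leads to node $i-1$. The root is node $m$.

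Let $y^i_k$ be the value of node $i$ minus $q_i$. Then
$$y^0=W+mg\le2K^2,\qquad d^i=y^{i-1}-g,\qquad y^i=p^id^i\le2K^2p^1\cdots p^i.\tag{8}$$
In particular, $y^i_k>0$ implies $y^{i-1}_k>g$. Let $t_i$ be the first time at which $y^i>g/2$. Then $0=t_0\le t_1\le\cdots$.

**Step 1: once positive, $y^i$ is nondecreasing.** This is clear for $i=0$. For $i\ge1$, consider the first time at which $d^i>0$. By induction, $d^i$ is nondecreasing from then on. At that time $x^i\le0$, since all earlier gaps were nonpositive. Afterwards $x^i$ is therefore nondecreasing and stays at most $d^i$. Hence $y^i=p^id^i$ is nondecreasing.

**Step 2: the rise is abrupt.** Suppose $t_i<\infty$, and put $L=\lceil K^{1/4}\rceil$. At time $t_i$, (8) gives $x^j\ge-2\ln K$ for all $1\le j\le i$. By Step 1, these nodes have gaps above $g/2$ from then on. By (3), their logits are at least $aL/2$ from time $t_i+L$ on. Consequently,
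$$\text{node $i$ has value in }[W-K^{-4},W]\text{ for all }k\ge t_i+L.\tag{9}$$

**Step 3: a small $g$ fires early.** All gaps are at least $-mg$, and so are all logits. By (9), $d^i\ge W-1$ from time $t_{i-1}+L$ on. After a further $\lceil mg/a\rceil+1$ steps, $x^i$ is positive and remains so. Then $y^i>(W-1)/2>g/2$.

Thus all $t_i$ are finite. For $g=\sqrt K$, the root logit is positive from time $O(\sqrt K\ln^2K)$ on. In that case $p^m_t>\frac12$.

**Step 4: a large $g$ fires late.** For $j>i$ and $k<t_i$ we have $d^j_k\le-g/2$. Hence
$$x^j_k\le-\min(ak,g/2)\qquad(j>i,\ k\le t_i).\tag{10}$$
Suppose $t_i\ge1$, and put $\Lambda=\min(at_i,g/2)$. By (3), all these logits stay at most $-\Lambda/2$ during $[t_i,t_i+\Lambda/(6a)]$. For $r=\lceil4\ln K/\Lambda\rceil$, (8) gives $y^{i+r}\le2$ during this period. Therefore
$$t_{i+r}\ge t_i+\Lambda/(6a).$$

At time $0$, (8) shows that $t_i\ge1$ for $i=\lceil2\log_2K\rceil$. Starting there, apply the last inequality repeatedly. While $at_i<g/2$, each application multiplies $t_i$ by at least $7/6$. This phase has $O(\ln K)$ applications and uses at most
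$$\sum_n\Big(1+\frac{4\ln K}{a(7/6)^n}\Big)=O(\ln K)$$
nodes, with a constant independent of $C_1$. Afterwards $r=1$, and each node adds at least $g/(12a)$.

We can thus choose $C_1$ so that $t_{m-1}\ge2g\ln K$ for every admissible $g$. For $g=K/\ln K$, (10) then gives $p^m_t<\frac12$.

**Step 5: the profile.** By continuity, some $g$ gives $p^m_t=\frac12$. Fix it, and put $t'=t_{m-1}+L$. By (10) and (3), the root logit is negative on $[1,t']$, so $t>t'$. It is at most $-g/4$ on $[\min(k_0,t_{m-1}),t']$.

From time $t'$ on, the root gap lies in $[W-K^{-4},W]$. Until its logit exceeds $W-3$, the root therefore follows the map $p\mapsto p+\varepsilon\min(p,1-p)$. This map is injective and sends $S(j)$ to $S(j+1)$. Since $p^m_t=S(0)$, we get $p^m_k=S_t(k)$ throughout this period.

After this period, both quantities are within $e^{3-W}$ of $1$. On $[k_0,t']$, both are at most $e^{-g/4}$. The root value is $p^md^m$, and $|d^m|\le K^2$. The claimed error bound follows. □

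## C PROOF OF LEMMA 3

Shift all values so that $P_{-\infty}=0$. The weights of $Z$ sum to more than $2$, so $P_{+\infty}>0$. Put $W=P_{+\infty}+K\in[K,K^2]$.

Appendix B uses finitely many timers for this $W$, including the leaf $0$. Let $\mathcal C$ be the convex hull of their value sequences on $[k_0,K]$. One chance node realizes any point of $\mathcal C$, so it suffices to show that the restriction of $P$ belongs to $\mathcal C$.

Suppose it does not. Then some $\xi$ with $\|\xi\|_1=1$ satisfies $\langle\xi,P\rangle\ge\langle\xi,V\rangle$ for all $V\in\mathcal C$. Let $z=K^{-2}\operatorname{sign}\xi$ on $[k_0,K]$, and $z=0$ elsewhere. The weights of $z$ are supported in $[0,2K]$ and have modulus at most $2\kappa K^{-2}\le K^{-1}$. Hence $\mathrm{cost}(Z+z)=0$, and so $\mathrm{cost}(P+z)\le K^{-3}$.

The positive weights of $P+z$ therefore sum to at most $W$. Choose timer $t$ with probability $w_t(P+z)_+/W$, and give the remaining probability to the leaf $0$. By (6) and Lemma 2, the resulting $V\in\mathcal C$ is uniformly within $2K^{-3}$ of $P+z$. Thus
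$$\langle\xi,V\rangle\ge\langle\xi,P\rangle+K^{-2}-2K^{-3}>\langle\xi,P\rangle,$$
a contradiction. □

## D PROOF OF LEMMA 4

**Step 1: reducing the cost.** Put $\sigma_0=\sigma(-3)$ and $\sigma_1=3\sigma'(-3)$, so that $2\sigma_0\le\sigma_1\le1$. Let $\eta_0\in(0,a]$ be a small constant.

Given $X\in\mathcal B$ of cost $\gamma>0$, put $\eta=\min(\eta_0,\gamma)$ and define
$$z=\frac\eta\gamma\sum_tw_t(X)_-\,S_{t-1},\qquad \Delta_k=-3+z_k,\qquad Y_k=\sigma(\Delta_{k-1})\Delta_k.$$
The sequence $z$ increases from $0$ to $\eta$, and $\mathrm{cost}(\Delta)=0$. Taylor expansion gives
$$Y_k=-3\sigma_0+\sigma_0z_k-\sigma_1z_{k-1}+\omega(z_{k-1},z_k),$$
where $\omega$ has gradient $O(\eta)$ on $[0,\eta]^2$. The last term therefore has variation $O(\eta^2)$.

The delayed sequence $(z_{k-1})_k$ has weights $\frac\eta\gamma w_t(X)_-$. Adding $\sigma_1$ times this sequence to $X$ lowers the cost by exactly $\sigma_1\eta$. For small enough $\eta_0$, it follows that
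$$\mathrm{cost}(X-Y)\le\gamma-\sigma_1\eta+\sigma_0\eta+O(\eta^2)\le\gamma-\sigma_0\eta/2.$$

**Step 2: the tree.** Start from $X=M-Z$, whose cost is at most $\mathrm{cost}(M)+3$, and repeat Step 1. The cost falls by a constant each time until it is below $\eta_0$, and geometrically afterwards. After $n=O(\ln K)$ repetitions,
$$M=P+\sum_{j=1}^nY^j,\qquad\mathrm{cost}(P-Z)\le K^{-3}.$$

Take a complete binary tree of depth $n$. At the end of the path $b\in\{0,1\}^n$, attach the tree of Lemma 3 for
$$P^b=P+\sum_jb_j\Delta^j.$$
That lemma applies because $\mathrm{cost}(P^b-Z)\le K^{-3}$ and $|P^b-M|\le6n$ pointwise. The bounds on the horizon and leaf values follow.

**Step 3: the values.** On $[k_0,K]$, every gap in the complete binary tree has modulus at most $12n$. Since $|x_{k_0}|\le3ak_0$, (3) gives $|x_k|\le12n$ at all its nodes on $[4k_0,K]$.

We show, from the bottom up, that the node reached by $b_1,\dots,b_j$ has value
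$$P+\sum_{i\le j}b_i\Delta^i+\sum_{i>j}Y^i$$
from time $4k_0+O(n(n-j))$ until time $K$. This holds for $j=n$.

Suppose it holds for $j$. From the stated time on, a node at depth $j-1$ has gap $\Delta^j\in[-3,-3+\eta_0]$. Within $O(n)$ further steps its logit enters this interval. Since $\eta_0\le a$, it then satisfies $x_{k+1}=\Delta^j_k$. By (4), its value is that of its child $0$ plus $Y^j$, as required.

The root therefore has value $M$ from time $4k_0+O(n^2)\le5k_0$ until time $K$. □

## E PROOF OF LEMMA 5

Adding one sequence to every leaf of a circuit changes no gap. It therefore adds that sequence to the output.

Put $N=\max(100,\lceil4/\theta\rceil)$ and $\rho(T)=\lfloor T/N\rfloor$. Define margins by
$$\mu(T)=0\quad(T<N),\qquad\mu(T)=\mu\big(T-8\rho(T)\big)+2aT\quad(T\ge N).$$
For $T\ge N$,
$$T/2\le T-8\rho(T)\le(1-4/N)T.\tag{11}$$
Hence $\mu(T)=O(T)$.

Consider any window $[\ell,\ell+T]\subseteq[\theta K,K]$ and any sequence $F\ge\mu(T)$ on it. We recursively build a circuit, with output $V$, that has three properties:

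- **(a)** Every leaf sequence vanishes for $k<\ell-2\rho(T)$, and its limit at $+\infty$ is at most $\max F$.
- **(b)** $V=F$ on the window, and $0\le V\le\max F$ at all times.
- **(c)** $V\ge\min F-\mu(T)$ on $[\ell-\rho(T),\ell+T]$.

If $T<N$, use one leaf, equal to $F$ on the window and $0$ elsewhere. Now let $T\ge N$, and write
$$\rho=\rho(T),\qquad T'=T-8\rho,\qquad\rho'=\rho(T')\le\rho.$$

**Step 1: the children.** Put $\phi=\min F-\mu(T)$ and $F^\circ=F-\phi$. Let $t=\ell+\lfloor T/2\rfloor$ and $\psi_k=a(k-t)$. Define
$$F^0=F^\circ-\psi_+\ \text{ on }[\ell,\ell+T'],\qquad F^1=F^\circ-\psi_-\ \text{ on }[\ell+8\rho,\ell+T].$$
Both lie between $\mu(T')+aT$ and $\max F^\circ$. Build their circuits, with outputs $V^0$ and $V^1$, and join them at a new root. Let $d$, $x$ and $p$ refer to that root.

**Step 2: before the overlap.** Both outputs vanish before $\ell-2\rho$, so $x_{\ell-2\rho}=0$. Moreover, $V^1=0$ before $\ell+6\rho$. Since $V^0\ge0$, we have $x_{\ell-\rho'}\le0$.

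By (c) for child $0$, $d\le-aT$ on $[\ell-\rho',\ell+6\rho)$. Thus
$$x_k\le-a(k-\ell+\rho')\qquad(\ell-\rho'\le k\le\ell+6\rho).$$
The next $2\rho$ steps raise $x$ by at most $6a\rho$. Using also the speed bound from time $\ell-2\rho$, we obtain
$$x_k\le-a\rho'\ \text{ on }[\ell,\ell+8\rho],\qquad x_{\ell+8\rho}\ge-30a\rho.$$

**Step 3: during and after the overlap.** On $[\ell+8\rho,\ell+T']$ we have $d=\psi$. Since $T\ge100\rho$, both ends of this interval are at least $42\rho$ from $t$. Induction using (3) gives
$$\psi_{k-1}\le x_k\le\max\big\{-a\rho'-a(k-\ell-8\rho),\ \psi_{k-1}\big\}\qquad(\ell+8\rho\le k\le\ell+T'+1).$$
For $k\ge t-\rho$, the maximum equals $\psi_{k-1}$. In particular, $x_{\ell+T'+1}\ge42a\rho$. The remaining steps of the window lower $x$ by at most $24a\rho$.

On the whole window we therefore have
$$x_k\le-a\rho'\ \ (k<t-\rho),\qquad x_k=\psi_{k-1}\ \ (|k-t|\le\rho),\qquad x_k\ge a\rho\ \ (k>t+\rho).\tag{12}$$

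**Step 4: exact correction.** Let $E$ be the root output minus $F^\circ$ on the window, and $0$ elsewhere. For $k\le t$ in the window, $V^0_k=F^\circ_k$, so $E_k=p_kd_k$. For $k\ge t$ in the window, $V^1_k=F^\circ_k$, so $E_k=-(1-p_k)d_k$. Property (b) gives $|d_k|\le\max F^\circ$. By (12),
$$\sum_k|E_k|\le2\sum_{j\ge1}aj\,e^{-a(j-1)}+(T+1)e^{-a\rho'}\max F^\circ.\tag{13}$$

Subtract $E$ from every leaf. This raises each cost by at most $2\kappa\sum_k|E_k|$. The output now equals $F^\circ$ on the window. Elsewhere it is a convex combination of $V^0$ and $V^1$, so it lies in $[0,\max F^\circ]$.

**Step 5: restoring the level.** Put $t_*=\ell-2\rho+\lfloor\rho/2\rfloor$. Let $\chi$ equal $0$ before $\ell-2\rho$, equal $S_{t_*}$ on $[\ell-2\rho,\ell-\rho)$, and equal $1$ afterwards. Then $\|\chi-S_{t_*}\|\le2e^{-a\rho/2}$, so
$$\mathrm{cost}(\chi)\le2\kappa e^{-a\rho/2}.\tag{14}$$
Add $\phi\chi$ to every leaf. Properties (a)–(c) now hold.

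**Step 6: the total cost.** Shift the sequence in the lemma so that $\min F=\mu(T)=O(K)$, where $T=K-\lceil\theta K\rceil$, and run the recursion. By (11), its depth is $O(\ln K)$. By (a) and the choice of $N$, all leaves vanish for $k<\theta K/2$.

Each recursive call increases the largest step of the target by at most $a$. All targets therefore have steps $O(\ln K)$. A call with window length $T$ has
$$\max F^\circ\le\mu(T)+O(T\ln K)=O(T\ln K).$$
A child's target is at most its parent's $\max F^\circ$, and its window is at least half as long. Hence $\max F=O(T\ln K)$ in every call.

A base call thus creates a leaf of cost $O(\ln K)$. By (13), (14) and $\rho'\ge T/(2N)-1$, a call with $T\ge N$ adds at most
$$O(1)+O(\ln K)\,T^2e^{-aT/(2N)}$$
to the cost of each leaf below it. Along a path, the lengths $T$ are distinct integers, and $\sum_{T\ge1}T^2e^{-aT/(2N)}=O(1)$. Every leaf therefore has total cost $O(\ln K)$. □

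## F PROOF OF THEOREM 1

Put $F_k=u_k/\tau$. For any fixed $c$ and small enough $\lambda$, its steps are at most $\ln(1/\lambda)\le2\ln K$. Apply Lemma 5. After the shift in that lemma, $\max F=O(K\ln K)\le K^2/4$. We may therefore replace every leaf of the circuit by the tree from Lemma 4.

These trees reproduce the leaf sequences on $[5k_0,K]$. In particular, all gaps at circuit nodes vanish on $[5k_0,\theta K/2)$. The logits there have modulus at most $15ak_0$ at time $5k_0$. By (3), they equal $0$ at time $20k_0<\theta K/2$. From then until time $K$, the tree evolves exactly as the circuit does, so its value is $F$ on $[\theta K,K]$.

The horizon is $O(\ln K)$. All leaf values lie in $[\min F-C_2K,\max F+C_2K]$, where $C_2$ depends only on $\varepsilon$ and $\theta$.

Undo the shift, multiply all values by $\tau$, and choose $c=\delta/(2C_2)$. Then $\tau C_2K\le\delta$, so all leaf values lie in $[0.45,0.55]$. Use them as Bernoulli means. By Lemma 1, exact GRPO on this task has $J(\pi_k)=u_k$ on $[\theta K,K]$. □

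## G PROOF OF THEOREM 2

**Step 1: the task.** Apply Theorem 1 with $\theta=1/20$, with $\delta/4$ in place of $\delta$, and with
$$u_k=\max\big\{0.45+\delta/4,\ \ 0.55-\delta/4-\lambda\ln(1/\lambda)\,(k-K/2)_+\big\}.$$
Call the root of the resulting task node $0$. Add $m=\lceil\log_2(1/\delta)\rceil$ nodes above it. At node $i$, token $0$ leads to a leaf of mean $0.55-\delta/2$, and token $1$ leads to node $i-1$.

By Lemma 1, the evolution below node $0$ is unchanged. Initially,
$$J(\pi_0)\ge0.55-\delta/2-0.1\cdot2^{-m}\ge0.55-\delta.$$

**Step 2: the new nodes commit to token 1.** On $[\theta K,K/2]$, the gap at node $i$ is
$$d^i_k=\frac\delta{4\tau}\,p^1_k\cdots p^{i-1}_k>0.$$
At time $\lceil\theta K\rceil$, every logit is at least $-3a\lceil\theta K\rceil$. By (3), all the new logits are nonnegative on $[K/4,K/2]$.

On that interval, the gaps are therefore at least $2^{-m}\delta/(4\tau)\ge c_1K$, for a constant $c_1\in(0,a/8]$. By (3) again, all the new logits are at least $c_1K$ at time $\lfloor K/2\rfloor$.

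**Step 3: the fall.** For the next $\lfloor c_1K/(6a)\rfloor$ iterations, these logits stay at least $c_1K/2$. During that time,
$$J(\pi_k)\le u_k+me^{-c_1K/2}.$$
The sequence $u_k$ reaches $0.45+\delta/4$ within $O\big(1/(\lambda\ln(1/\lambda))\big)=o(K)$ of these iterations. For small $\lambda$, the remaining $\Omega(K)=\Omega(1/\lambda)$ iterations have $J(\pi_k)\le0.45+\delta$. □

## H PROOFS FOR SECTION 5

### H.1 Proof of Theorem 3

We work in units of $\tau$ and induct on the horizon. Averaging at a chance node preserves each bound, so we consider a decision node.

**Part 1.** By (4),
$$V_{k+1}-V_k=(1-p_{k+1})(V^0_{k+1}-V^0_k)+p_{k+1}(V^1_{k+1}-V^1_k)+(p_{k+1}-p_k)d_k.\tag{15}$$
The logit moves toward $d_k$, so the last term is at least $(p_{k+1}-p_k)x_k$. With $\nu=\min(p_k,1-p_k)$, this is at least $-\varepsilon\nu\ln(1/\nu)\ge-\varepsilon/e$.

**Part 2.** Suppose neither child's value ever falls by more than $\eta$ between two times. Let $j\le k$, and assume by symmetry that $p_j\le p_k$. Then
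$$V_k-V_j=(1-p_k)(V^0_k-V^0_j)+p_j(V^1_k-V^1_j)+\int_{p_j}^{p_k}(V^1_k-V^0_j)\,dq.$$
For each $q\in(p_j,p_k)$ there is $i\in[j,k)$ with $p_i<q\le p_{i+1}$. At that time $d_i\ge\ln\frac q{1-q}$. Hence
$$V^1_k-V^0_j\ge d_i-2\eta\ge\ln\tfrac q{1-q}-2\eta.$$
The integral of $\ln\frac q{1-q}$ over any subinterval of $[0,1]$ is at least $-\ln2$. Therefore $V_k-V_j\ge-2\eta-\ln2$. Starting from $\eta=0$ at the leaves gives $(2^H-1)\ln2$.

**Part 3.** Gaps and logits have modulus at most $0.1/\tau$. Once the children's values are constant, (3) gives $x=d$ within $\lceil0.2/(a\tau)\rceil$ steps. The node's value then falls short of its better child's by $|d|\,\sigma(-|d|)\le1/e$. Summing the times and losses over $H$ levels proves the claim. □

### H.2 Proof of Corollary 1

The upper bound follows from Theorem 3, from $\tau\le2\lambda$, and from the range of the means.

For the lower bound, take $C$ and $\lambda_0$ from Theorem 2 with $\delta=0.01$. Put $\lambda'=\max(\lambda,e^{-H/C})$, which is at most $\lambda_0$ for large $H$. Theorem 2 gives a task of horizon at most $H$ that loses at least $0.08$ at weight $\lambda'$.

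Contract all its means toward $\frac12$ by the factor $\lambda/\lambda'$. By Lemma 1, the policies at weight $\lambda$ are the same as before. The loss is at least $0.08\,\lambda/\lambda'=0.08\min\{1,\lambda e^{H/C}\}$. □

### H.3 Proof of Proposition 1

**Part 1.** For $\lambda=0$, the slope comparison in Appendix A still confines every maximizer to the interval in (2). All nodes therefore keep positive probability. Comparing (7) at $p_{k+1}$ and $p_k$ gives $(p_{k+1}-p_k)(Q^1_k-Q^0_k)\ge0$. Identity (15), in the original units, gives monotonicity by induction from the leaves.

**Part 2.** Without clipping, $x_{k+1}=d_k$, so the policy is constant from iteration $H$ on. Optimality of $p_{k+1}$ gives
$$(p_{k+1}-p_k)d_k\ge\mathrm{KL}(p_{k+1}\|\tfrac12)-\mathrm{KL}(p_k\|\tfrac12)\ge-\ln2.$$
By (15), each of the first $H$ iterations loses at most $\tau H\ln2$.

**Part 3.** Let $U_k$ be a node's expected reward under $\pi_k$, minus $\tau$ times the expected sum of KL terms from that node on. With the added term, (7) becomes, up to a constant,
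$$(1-q)U^0_k+qU^1_k-\tau\,\mathrm{KL}(q\|\tfrac12)$$
minus a nonnegative piecewise linear function that vanishes at $q=p_k$.

The maximizer is interior, because the KL term has infinite slope at $0$ and $1$. All nodes thus keep positive probability. At the maximizer, the displayed expression is at least its value at $p_k$, which is $U_k$. Induction from the leaves gives $U_{k+1}\ge U_k$ at every node. At the root,
$$J(\pi_k)\ge U_k\ge U_j\ge J(\pi_j)-\tau H\ln2.\qquad\square$$
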